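# Preferred Timelines under Allen Constraints: Two Complexity Dichotomies

Claude

*Autonomous unpublished manuscript*

## Abstract

Awuklu et al. (2026) infer interval events from timestamped data and resolve conflicts using confidence levels. They show that the preferred timeline is unique and efficiently computable if there are no domain constraints and all termination rules have top confidence. We determine how far tractability extends when domain constraints forbid an Allen relation between two simple events, each having one atemporal argument. The tasks are to decide whether a simple event occurs in some or in all preferred timelines, and to count these timelines, in data complexity.

Unless P = NP, there is a unique largest set of relations for which all such specifications are tractable. It contains 1473 of the 8192 Allen relations, and grows to 1698 when termination rules have top confidence. Each remaining relation by itself yields a specification for which the three tasks are NP-, coNP- and #P-complete. The therapy constraint that Awuklu et al. use as an example lies on the hard side. With suitable event rules, two confidence levels make its decision problems intractable.

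## 1 Introduction

Clinical records consist of timestamped observations, whereas clinicians reason about episodes and therapies. The temporal event specifications (TESs) of Awuklu et al. (2026) connect the two. Rules of varying confidence generate interval events, constraints declare some combinations impossible, and a *preferred timeline* is a consistent selection that favours the more reliable events.

Their Theorem 5 gives a unique, polynomial-time computable preferred timeline under two hypotheses: there are no domain constraints, and every termination rule has confidence 1. The first hypothesis excludes even the statement that two therapies cannot overlap. With such a statement, one preferred timeline is still easy to find, but there may be exponentially many. A user then needs to know which events occur in some of them and which occur in all. We ask which constraints allow these questions to be answered efficiently.

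**Overview of the Classification** We consider constraints that forbid a set of Allen's basic relations between two simple events with one atemporal argument each. The difficulty lies in their interaction with the built-in temporal constraints, under which a reliable version of an event suppresses less reliable versions. This suppression can carry information from one conflict to another, as a wire does in a circuit. Nine closure rules describe the relations for which wires made of nested versions cannot be used to evaluate circuits. Uncertain termination rules also permit versions that overlap without being nested, and this adds a tenth rule.

**Contributions** All results concern data complexity. First, we give a polynomial-time algorithm that represents all preferred timelines as the paths of an acyclic graph. It handles any combination of 1473 *tame* relations. If termination rules have confidence 1, it handles any combination of 1698 *semi-tame* relations.

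Second, we prove that neither class can be enlarged unless P = NP. For every other relation, we construct an intractable TES of the relevant kind that uses only this relation and ten confidence levels.

Third, we show that the therapy constraint in Example 4 of Awuklu et al. can make the decision problems intractable with one patient and two confidence levels, when the number of drugs is unbounded. The stronger constraint forbidding all non-trivial overlaps is tractable.

**Paper Organization** Section 2 defines the setting and the two classes. Section 3 presents the results, Section 4 discusses related work, and Section 5 concludes. The appendix contains complete proofs.

## 2 Event Specifications with Allen Constraints

### 2.1 Simple Events

We recall the part of the framework of Awuklu et al. that we need. Each simple event predicate $R$ is persistent or non-persistent. We assume that it has one atemporal argument, and call $R(c)$ a *track*. A patient argument shared by all predicates and joined in every constraint can be added, since it merely splits the input into independent parts.

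Confidence *levels* are positive integers, with 1 the best. On a dataset $\mathcal D$, the rules of level at most $\ell$ determine the *existence points* and *termination points* of each track at level $\ell$. A non-persistent track also has a window $w$. For persistent tracks, put $w=\infty$.

By Definitions 3 and 4 of Awuklu et al., an interval $[x,y]$ *qualifies* at a level if $x$ is an existence point and the following hold at that level.

- **(Q1)** There is no termination point in $[x,y)$.
- **(Q2)** For every existence point $t\in[x-w,x)$, there is a termination point in $[t,x)$.
- **(Q3)** For a persistent track, $y$ is a termination point or the symbol $*$ (ongoing). For a non-persistent track, there are existence points $x=t_0,\dots,t_j$ with $t_{i+1}-t_i\le w$ such that either $y=t_j$ and $(y,y+w]$ contains no existence or termination point, or $y\ne t_j$ is a termination point with $y-t_j\le w$.

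The fact $R(c,[x,y],\ell)$ is *inferred* if $\ell$ is the least level at which $[x,y]$ qualifies. The set $V$ of inferred facts is computable in polynomial time (their Theorem 1). We treat $*$ as a timepoint later than all others, write $\mathrm{lev}(v)$ for the level of $v$, and apply interval terminology directly to facts. A TES is *reliable* if all its termination rules have level 1.

### 2.2 Constraints and Timelines

The table gives the basic relation (Allen 1983) of $[x,y]$ to $[x',y']$. It also covers intervals consisting of one point.

| | $y<y'$ | $y=y'$ | $y>y'$ |
|---|---|---|---|
| $x<x'$ | b, m, o | fi | di |
| $x=x'$ | s | e | si |
| $x>x'$ | d | f | bi, mi, oi |

The relations b, m, o correspond to $y<x'$, $y=x'$, $y>x'$, and the suffix i denotes the converse. We read d as "during". An *Allen relation* is a set $r$ of basic relations.

The built-in *temporal constraints* forbid two facts on the same track from being related by o, s, d, f or their converses.

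**Definition 1.** The *Allen constraint* $R\,r\,R'$, for simple event predicates $R,R'$, is
$$\bot\leftarrow R(u,I)\wedge R'(u',J)\wedge u\ne u'\wedge I\,r\,J .$$
The guard $u\ne u'$ may be omitted if $R\ne R'$. For a set $\Gamma$ of Allen relations, a *$\Gamma$-TES* is a TES whose domain constraints are all Allen constraints with relations in $\Gamma$.

An Allen constraint abbreviates at most thirteen ordinary domain constraints.

A consistent set $S\subseteq V$ is a *preferred repair* if no consistent subset of $V$ agrees with $S$ on all levels below some $\ell$ and strictly extends it on level $\ell$. A *preferred timeline* is a preferred repair together with the meta-events derived from it. Meta-events do not occur in our constraints, so we can work with repairs.

For a fixed TES, we study three problems. **Possible** and **Certain** ask, given $\mathcal D$ and a simple event fact, whether it belongs to some, respectively every, preferred timeline. **Count** asks for the number of preferred timelines.

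### 2.3 Tame Relations

**Definition 2.** A basic relation is *allowed* by $r$ if it is not in $r$. Consider the following rules, together with those obtained by taking the converse of every symbol in a rule.

| | | | |
|---|---|---|---|
| (1) | b, o ⇒ m | (6) | b, d ⇒ o |
| (2) | s, si ⇒ e | (7) | b, di ⇒ o |
| (3) | f, fi ⇒ e | (8) | d, di ⇒ o |
| (4) | o, d ⇒ s | (9) | o, oi, di ⇒ d |
| (5) | o, di ⇒ fi | (10) | o, oi ⇒ d |

The relation $r$ is *semi-tame* if its allowed relations are closed under (1)–(9), and *tame* if they are closed under (1)–(10).

**Example 1.** Mutual exclusion of therapies allows only b, m, mi and bi, and is tame. Example 4 of Awuklu et al. forbids just $\{\mathrm o\}$, which violates (8). The relation $\{\mathrm d,\mathrm{di}\}$ forbids either event from lying strictly inside the other. It is semi-tame but not tame. Its one-sided version $\{\mathrm d\}$ violates (9).

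**Proposition 1.** *There are 1473 tame and 1698 semi-tame relations.*

## 3 Complexity & Algorithms

Say that $a$ *attacks* $v$ if the two facts violate a constraint and $\mathrm{lev}(a)\le\mathrm{lev}(v)$. We use the following standard description of preferred repairs as stable extensions, cf. Bienvenu and Bourgaux (2020).

**Lemma 1.** *For a $\Gamma$-TES, a set $S\subseteq V$ is a preferred repair iff it consists exactly of the facts that no member of $S$ attacks.*

Without domain constraints, attacks always go to a strictly worse level (Lemma 2 in the appendix). The preferred repair is then unique, whatever the levels of the termination rules. These levels start to matter once constraints are added.

**Theorem 1.** *Fix a $\Gamma$-TES such that either*

*(i) every relation in $\Gamma$ is tame, or*

*(ii) every relation in $\Gamma$ is semi-tame and the TES is reliable.*

*Given a dataset, one can construct in polynomial time an acyclic graph whose source-to-sink paths are in bijection with the preferred repairs, each path being labelled by the facts of its repair. Hence Possible, Certain and Count are solvable in polynomial time.*

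*Proof idea.* We scan the facts by start time and record which facts are attacked from the other side of the current position. For Allen constraints, a Ramsey argument shows that boundedly many selected facts account for all these attacks. This fails for the temporal constraints. However, a long fact that escapes the Allen constraints certifies that certain selected facts are absent from its interior. The versions that could suppress it are then again determined by boundedly many facts. ∎

A longest-path computation also finds a preferred repair of maximum weight, for any weights on simple events. The theorem does not follow by applying known algorithms for bounded mim-width (see Section 4) to the *conflict graph*, which joins two facts when they violate a constraint.

**Proposition 2.** *There is a reliable TES with one tame Allen constraint whose conflict graphs have unbounded mim-width.*

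The next result shows that every closure rule is necessary.

**Theorem 2.** *If $r$ is not tame, there is an $\{r\}$-TES with ten confidence levels for which Possible is NP-complete, Certain is coNP-complete, and Count is #P-complete under Turing reductions. If $r$ is not semi-tame, the TES can be chosen without termination rules.*

*Proof idea.* A violated rule yields intervals $I_1,\dots,I_N$ and $J_1,\dots,J_N$ such that $I_i\,r\,J_j$ iff $i=j$. We place one NOR gate at each index and implement each wire by two versions of an event. For rules (1)–(9), these versions can be nested. ∎

The two theorems give the classification.

**Theorem 3.** *Assume P ≠ NP, let $\Gamma$ be a set of Allen relations, and consider any one of Possible, Certain and Count.*

1. *The problem is polynomial for every $\Gamma$-TES iff all relations in $\Gamma$ are tame.*
2. *It is polynomial for every reliable $\Gamma$-TES iff all relations in $\Gamma$ are semi-tame.*

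Thus reliability of termination rules decides tractability for exactly 225 relations.

For the constraint on tyrosine kinase inhibitor (TKI) therapies from Example 4 of Awuklu et al., fewer levels suffice. Let $\Sigma_{\rm TKI}$ have one persistent predicate and consist of

$$\begin{aligned}
\mathsf{exists}(\mathsf{TKITh}(p,d),t,1)&\leftarrow \mathsf{Adm}(p,d,t)\wedge\mathsf{TKI}(d)\\
\mathsf{exists}(\mathsf{TKITh}(p,d),t,2)&\leftarrow \mathsf{Presc}(p,d,t)\wedge\mathsf{TKI}(d)\\
\mathsf{ends}(\mathsf{TKITh}(p,d),t,1)&\leftarrow \mathsf{Stop}(p,d,t)\wedge\mathsf{TKI}(d)\\
\bot&\leftarrow \mathsf{TKITh}(p,d,I)\wedge\mathsf{TKITh}(p,d',J)\wedge d\ne d'\wedge I\,\mathrm o\,J.
\end{aligned}$$

The existence rules are those of their Example 2. Termination is by stop notification, as in their Example 1, rather than by a change of drug.

**Theorem 4.** *For $\Sigma_{\rm TKI}$, Possible is NP-complete and Certain is coNP-complete, even for one patient with one inferred fact per drug.*

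Two levels are optimal. With one level, every inferred fact is possible, and the certain facts are those in no conflict.

## 4 Related Work

The closest work is Awuklu et al. (2026). Their lower bounds concern recognition of timelines and use negated event atoms or recursive meta-events. Ours use neither. Repairs based on priority levels were studied by Bienvenu, Bourgaux and Goasdoué (2014), who proved intractability results for atemporal knowledge bases. Repairs of temporal data in DatalogMTL were studied by Bienvenu, Bourgaux and Khodadaditaghanaki (2025).

For satisfiability of Allen networks, Nebel and Bürckert (1995) identified the ORD-Horn class, and Krokhin, Jeavons and Jonsson (2003) completed the classification. Later work treats deletion of constraints (Dabrowski et al. 2023) and multiple time scales (Cohen-Solal 2026). In those problems the intervals are unknown, whereas we select among given intervals. The boundaries are incomparable. Allowing only b and bi is tame but not ORD-Horn, while allowing everything except e is ORD-Horn but violates (2).

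Representing a neighbourhood across a cut by few vertices is due to work on mim-width (Belmonte and Vatshelle 2013; Bui-Xuan, Telle and Vatshelle 2013). Golovach et al. (2015) represent solutions as paths in an acyclic graph, and Jaffke, Kwon and Telle (2021) treat kernels of digraphs, which are the sets of Lemma 1 up to reversing arcs. Our final dynamic program follows these ideas. In view of Proposition 2, the additional work is to generate polynomially many states that cover all *preferred repairs*, although arbitrary sets of facts may need more.

The conflict graphs in Theorem 4 are circle graphs. Damian-Iordache and Pemmaraju (1999) proved that minimum independent domination is NP-hard on these graphs. Our reduction concerns the related problem of independent domination with forbidden vertices.

## 5 Conclusion and Future Work

We have determined which sets of Allen relations keep reasoning about simple events in preferred timelines tractable, with and without reliable termination rules. The classification concerns sets of relations, so an individual TES that uses a hard relation may still be easy. We leave open a classification of individual TESs, and one for a small fixed number of levels. The exponent of our algorithm depends on the TES and has not been optimized. It would have to be reduced for practical use.

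## References

- Allen, J. F. 1983. Maintaining knowledge about temporal intervals. *Commun. ACM* 26(11).
- Awuklu, Y. K.; Bienvenu, M.; Inoue, K.; Jouhet, V.; Mougin, F. 2026. Inferring high-level events from timestamped data: Complexity and medical applications. arXiv:2604.21793.
- Belmonte, R.; Vatshelle, M. 2013. Graph classes with structured neighborhoods and algorithmic applications. *Theor. Comput. Sci.* 511.
- Bienvenu, M.; Bourgaux, C. 2020. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. *Proc. KR*.
- Bienvenu, M.; Bourgaux, C.; Goasdoué, F. 2014. Querying inconsistent description logic knowledge bases under preferred repair semantics. *Proc. AAAI*.
- Bienvenu, M.; Bourgaux, C.; Khodadaditaghanaki, A. 2025. Inconsistency handling in DatalogMTL. arXiv:2505.10394.
- Bui-Xuan, B.-M.; Telle, J. A.; Vatshelle, M. 2013. Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems. *Theor. Comput. Sci.* 511.
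- Cohen-Solal, Q. 2026. The largest tractable subclass of multi-scale Allen temporal reasoning. arXiv:2611.24498.
- Dabrowski, K. K.; Jonsson, P.; Ordyniak, S.; Osipov, G.; Pilipczuk, M.; Sharma, R. 2023. Parameterized complexity classification for interval constraints. arXiv:2305.13889.
- Damian-Iordache, M.; Pemmaraju, S. V. 1999. Hardness of approximating independent domination in circle graphs. *Proc. ISAAC*.
- Golovach, P. A.; Heggernes, P.; Kanté, M. M.; Kratsch, D.; Sæther, S. H.; Villanger, Y. 2015. Output-polynomial enumeration on graphs of bounded (local) linear MIM-width. arXiv:1509.03753.
- Jaffke, L.; Kwon, O.; Telle, J. A. 2021. Classes of intersection digraphs with good algorithmic properties. arXiv:2105.01413.
- Krokhin, A.; Jeavons, P.; Jonsson, P. 2003. Reasoning about temporal relations: The tractable subalgebras of Allen's interval algebra. *J. ACM* 50(5).
- Mengel, S. 2016. Lower bounds on the mim-width of some graph classes. arXiv:1608.01542.
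- Nebel, B.; Bürckert, H.-J. 1995. Reasoning about temporal relations: A maximal tractable subclass of Allen's interval algebra. *J. ACM* 42(1).

## A Proofs for Sections 2 and 3

**Proposition 1** (number of tame and semi-tame relations).

*Proof.* We count the allowed sets. Seven subsets of {b, m, o} satisfy (1). Three of them contain o, and two contain neither b nor o. The same holds for the converses. There are $16+9=25$ subsets of {s, si, f, fi, e} satisfying (2) and (3). Of these, $8+3=11$ contain any prescribed one of s, si, f, fi.

- If neither d nor di is allowed, (4)–(9) are vacuous. This gives $7\cdot7\cdot25=1225$ sets.
- If d is allowed and di is not, (4)–(9) require b ⇒ o, bi ⇒ oi, o ⇒ s and oi ⇒ f, and exclude having both o and oi. This gives $2\cdot2\cdot25+2(3\cdot2\cdot11)=232$ sets. The converse case gives another 232.
- If both are allowed, so are o, oi, s, si, f, fi and e. This gives $3\cdot3=9$ sets.

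The total is 1698. Rule (10) removes exactly the $3\cdot3\cdot25=225$ sets of the first group that contain o and oi. ∎

**Lemma 1** (preferred repairs and attacks).

*Proof.* Every violation involves two distinct facts, so $S$ is consistent iff no member attacks another. Let $S$ be consistent. If $v\notin S$ is not attacked by $S$, then $v$ and the members of $S$ of level at most $\mathrm{lev}(v)$ form a consistent set, so $S$ is not preferred. Conversely, suppose a consistent set agrees with $S$ below level $\ell$ and strictly extends it on level $\ell$. Its additional facts of level $\ell$ are not attacked by $S$. ∎

The proof of Theorem 1 needs five lemmas. The first strengthens Lemma 1 of Awuklu et al.

**Lemma 2.** *Distinct facts with the same track and level are disjoint. In a reliable TES, if facts $a,v$ on the same track intersect and $\mathrm{lev}(a)\le\mathrm{lev}(v)$, then $a$ is contained in $v$.*

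*Proof.* Let intersecting intervals $[x,y]$ and $[x',y']$ qualify at levels $\ell\le\ell'$ having the same termination points. Both claims follow once we show $[x,y]\subseteq[x',y']$. Note that existence points at level $\ell$ are also existence points at level $\ell'$.

Suppose $x<x'$, so $x'\le y$. There is an existence point $t$ with $x\le t<x'$ and $x'-t\le w$. For a persistent track, take $x$. Otherwise, use the sequence $t_0,\dots,t_j,y$ of (Q3), which leads from $x$ to $y$ in steps of at most $w$. By (Q2) for $[x',y']$, there is a termination point in $[t,x')\subseteq[x,y)$. This contradicts (Q1).

Suppose $y'<y$, so $x\le y'$. By (Q1), $y'$ is not a termination point, which is impossible for a persistent track. For a non-persistent track, (Q3) implies that $(y',y'+w]$ contains no existence or termination point. But the first term of $t_0,\dots,t_j,y$ exceeding $y'$ is such a point. ∎

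Consider intervals $I_i=[x_i,y_i]$ and $J_i=[x'_i,y'_i]$ for $1\le i\le4$. Call this sequence *homogeneous* if, for all $p,q\in\{x,y,x',y'\}$, the outcome of comparing $p_i$ with $q_j$ depends only on the outcome of comparing $i$ with $j$. Let $\alpha,\beta,\gamma$ be the relations of $I_i$ to $J_j$ for $i<j$, $i=j$, $i>j$, respectively.

**Lemma 3.** *Let $r$ be semi-tame. If a homogeneous sequence has $\beta\in r$ and $\alpha,\gamma\notin r$, then $\mathrm d,\mathrm{di}\in r$, and $\{\alpha,\gamma\}$ is $\{\mathrm b,\mathrm{bi}\}$ or $\{\mathrm o,\mathrm{oi}\}$. The second possibility does not occur if $r$ is tame.*

*Proof.* Each endpoint sequence is constant or strictly monotone. We use two consequences.

- If $p_i=q_j$ for all $i<j$, then $p_1=q_3=p_2$ and $q_2=p_1=q_3$. Hence both sequences are constant and equal. The same holds for $i>j$.
- If $p_i<q_j$ for all $i\ne j$, then $p_2\le\max(p_1,p_3)<q_2$, so the inequality also holds for $i=j$. The same holds for $>$.

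Thus $\beta$ inherits every comparison on which the cases $i<j$ and $i>j$ agree.

Since $\beta\notin\{\alpha,\gamma\}$, the first consequence excludes e, m and mi as values of $\alpha$ or $\gamma$. If one of them is s or si, all starts coincide. This forces $\{\alpha,\gamma\}=\{\mathrm s,\mathrm{si}\}$ and $\beta=\mathrm e$, contrary to (2). Rule (3) excludes f and fi in the same way.

Hence $\alpha,\gamma\in\{\mathrm b,\mathrm o,\mathrm d,\mathrm{di},\mathrm{oi},\mathrm{bi}\}$. Each of these determines all four comparisons between the two intervals, so $\alpha\ne\gamma$. Reversing the sequence exchanges $\alpha$ and $\gamma$. The case $\alpha=\mathrm o$, $\gamma=\mathrm{bi}$ is impossible, since it gives
$$y_1<y'_2<x_3<x'_4<y_1.$$
Up to converses, the following pairs remain.

| $\{\alpha,\gamma\}$ | inherited comparisons | candidates for $\beta$ |
|---|---|---|
| b, o | $x<x'$, $y<y'$ | m |
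| o, d | $x'<y<y'$ | s |
| o, di | $x<x'<y$ | fi |
| b, d | $y<y'$ | m, o, s |
| b, di | $x<x'$ | m, o, fi |
| d, di | $x'<y$, $x<y'$ | o, oi, s, si, f, fi, e |
| o, oi | $x'<y$, $x<y'$ | d, di, s, si, f, fi, e |
| b, bi | none | all others |

In the first six rows, rules (1)–(8) derive every candidate from $\alpha$ and $\gamma$, a contradiction.

In the last two rows, suppose d or di is allowed. Then o and oi are allowed, using (6) and (7) in the last row. By (9), both d and di are allowed. Rules (1)–(5) now derive every candidate, again a contradiction. So $\mathrm d,\mathrm{di}\in r$. Finally, (10) excludes the seventh row. ∎

Fix a TES as in Theorem 1, and fix one of the cases (i), (ii) that applies. Add $R'\,r^{-1}R$ for each constraint $R\,r\,R'$. This changes neither the conflicts nor the hypotheses.

We say that $a$ *blocks* $v$ if it attacks $v$ through an Allen constraint, and *overrides* $v$ if it does so through a temporal constraint. Write $\mathrm{Blk}(X)$ and $\mathrm{Att}(X)$ for the facts blocked and attacked by members of $X$. An overrider of $v$ is on the track of $v$ and intersects it. By Lemma 2, it has a strictly smaller level, and in case (ii) it is strictly contained in $v$.

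Predicates $R,R'$ are *linked* if some constraint $R\,r\,R'$ has $\mathrm d,\mathrm{di}\in r$.

**Lemma 4.** *There is a constant $c$, depending only on the TES, such that all $X,Y\subseteq V$ satisfy one of the following.*

*(a) $\mathrm{Blk}(X)\cap Y=\mathrm{Blk}(X_0)\cap Y$ for some $X_0\subseteq X$ with $|X_0|\le c$.*

*(b) There are $a\in X$, $v,v'\in Y$ and $\rho\in\{\mathrm b,\mathrm o\}$ such that $v\,\rho\,a$, $a\,\rho\,v'$, $\mathrm{lev}(a)\le\mathrm{lev}(v)$, and the predicates of $a$ and $v$ are linked. In case (i), $\rho=\mathrm b$.*

*Proof.* Take an inclusion-minimal $X_0\subseteq X$ satisfying the equality in (a). Each $a_i\in X_0$ blocks some $v_i\in Y$ that no other member of $X_0$ blocks. Choose a constraint witnessing this.

Colour each pair $i<j$ by the two chosen constraints, the levels of the four facts, the equalities among their arguments, and the order of their eight endpoints. The number of colours is bounded. By Ramsey's theorem, if $|X_0|$ exceeds a suitable constant $c$, there are four indices whose pairs all have one colour. Rename them $1,\dots,4$. The sequence $(a_i,v_i)$ is homogeneous and uses a single constraint, with relation $r$. Moreover, $\mathrm{lev}(a_i)\le\mathrm{lev}(v_j)$ for all $i,j$.

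If the constraint has a guard, then every pair $a_i,v_j$ satisfies it. Indeed, if their arguments were equal for all $i<j$, then $a_2,v_3,a_1,v_2$ would share their argument, although $a_2,v_2$ satisfy the guard. The case $i>j$ is symmetric.

Hence $a_i\,r\,v_j$ iff $i=j$, and Lemma 3 applies. After reversing the sequence if necessary, $\alpha=\rho$ and $\gamma=\rho^{-1}$ for some $\rho$ as in (b). Take $v=v_1$, $a=a_2$ and $v'=v_3$. ∎

Let $S$ be a preferred repair. A set depending on $S$ is *guessable* if a polynomial-time procedure, without access to $S$, outputs it for some choice of a bounded number of guesses. Each guess is a bit or a fact of $V$. The procedure and the bound depend only on the TES. Trying all guesses therefore produces a polynomial list that contains the correct set for every $S$.

An interval $K$ is *$(R,\ell)$-quiet* if no fact of $S$ lies during $K$, has level at most $\ell$, and has a predicate linked to $R$. It is then also quiet for smaller levels. We obtain quiet intervals as follows.

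> **(∗)** Suppose two distinct $R$-facts of level $\ell$ contain $K$, and neither is blocked by a member of $S$ lying during $K$. Then $K$ is $(R,\ell)$-quiet.

Indeed, the two facts have different arguments by Lemma 2. A fact witnessing that $K$ is not quiet would lie during both and satisfy the guard with at least one, so it would block that one.

A fact is *near* $K$ if it intersects $K$ in case (i), and if it is contained in $K$ in case (ii). Let $S[R,\ell,K]$ be the set of $R$-facts in $S$ that are near $K$ and have level at most $\ell$.

**Lemma 5.** *Given an $(R,\ell)$-quiet interval $K$, the set $S[R,\ell,K]$ is guessable.*

*Proof.* Let $Y$ consist of all $R$-facts near $K$ of level at most $\ell$, and apply Lemma 4 to $S$ and $Y$. Suppose (b) holds. In case (i), $a$ lies strictly between two facts that intersect $K$. In case (ii), it starts after the start of one fact contained in $K$ and ends before the end of another. Either way $a$ lies during $K$, contradicting quietness. So (a) holds, and $U=Y\setminus\mathrm{Blk}(S)$ is guessable. By Lemma 1, the required set consists of the members of $U$ not overridden by $S$.

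In case (ii), every overrider of a member of $Y$ is in $Y$. We compute $S\cap Y$ from $U$ level by level.

In case (i), we use induction on $\ell$, with the empty set for $\ell=0$. Induction gives $S[R,\ell-1,K]$. It remains to treat the set $U_\ell$ of facts in $U$ of level $\ell$.

Let $K=[x,y]$. Among the members of $U_\ell$ containing $y$, mark one with the latest end, if there is any. If there are at least two, let $y^+$ be the latest end among the others. By (∗), $K^+=[y,y^+]$ is $(R,\ell)$-quiet. Proceed symmetrically at $x$, marking at most one more fact and possibly obtaining $K^-$.

Guess whether each marked fact belongs to $S$. Every unmarked member of $U_\ell$ is contained in the union of $K$ and those of $K^-,K^+$ that are defined. Its overriders in $S$ thus belong to $S[R,\ell-1,K']$ for one of these intervals $K'$, and these sets are guessable by induction. The recursion has at most three branches and bounded depth, so the number of guesses is bounded. ∎

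Order $V$ as $v_1,\dots,v_n$ by increasing start, breaking ties by decreasing end and then arbitrarily. Put $P_i=\{v_1,\dots,v_i\}$, $F_i=V\setminus P_i$, and
$$A_i(S)=\mathrm{Att}(S\cap P_i)\cap F_i,\qquad B_i(S)=\mathrm{Att}(S\cap F_i)\cap P_i .$$

**Lemma 6.** *Given $i$, the sets $A_i(S)$ and $B_i(S)$ are guessable for preferred repairs $S$.*

*Proof.* Both sets are empty for $i\in\{0,n\}$. Otherwise, let $t$ be the start of $v_{i+1}$. A member of $P_i$ that intersects a member of $F_i$ contains $t$.

*Blocking.* In Lemma 4(b), the starts of $v,a,v'$ strictly increase. So $a$ cannot be on one side of the partition $(P_i,F_i)$ with $v,v'$ on the other. Hence $\mathrm{Blk}(S\cap P_i)\cap F_i$ and $\mathrm{Blk}(S\cap F_i)\cap P_i$ are guessable.

*Overriding from $P_i$ to $F_i$.* In case (ii) this does not occur, because an overrider comes after its target in the order. In case (i), the overrider contains $t$. Nothing lies during $[t,t]$, so this interval is always quiet. Lemma 5, applied to each predicate, gives all members of $S$ containing $t$.

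*Overriding from $F_i$ to $P_i$.* Fix $R$ and $\ell$. We only need to treat the set $C$ of $R$-facts of level $\ell$ in $P_i\setminus\mathrm{Blk}(S\cap F_i)$ that contain $t$. If $C$ is nonempty, mark a member with the latest end and guess whether it is in $B_i(S)$. If there are other members, let $y$ be their latest end and put $K=[t,y]$.

A fact lying during $K$ starts after $t$, so it belongs to $F_i$. By (∗), $K$ is therefore $(R,\ell)$-quiet. Suppose $a\in S\cap F_i$ overrides an unmarked $v\in C$. Then $a$ starts in $K$, and in case (ii) it also ends in $K$. So $a\in S[R,\ell,K]$, which is guessable by Lemma 5.

There are boundedly many pairs $(R,\ell)$, which completes the proof. ∎

**Theorem 1** (polynomial-time representation of the preferred repairs).

*Proof.* For each $i$, try all guesses in Lemma 6. Create a node $(i,A,B)$ for each distinct output with $A\subseteq F_i$ and $B\subseteq P_i$. The source is $(0,\emptyset,\emptyset)$ and the sink is $(n,\emptyset,\emptyset)$.

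Given nodes $(i-1,A,B)$ and $(i,A',B')$, let $X=\{v_i\}$ if $v_i\notin A\cup B'$, and $X=\emptyset$ otherwise. Add an edge labelled $X$ if
$$A'=(A\cup\mathrm{Att}(X))\cap F_i\quad\text{and}\quad B=(B'\cup\mathrm{Att}(X))\cap P_{i-1}.$$
The construction takes polynomial time.

Consider a source-to-sink path, and let $S$ be the union of its labels. Forward induction on the first equation and backward induction on the second show that its nodes are $(i,A_i(S),B_i(S))$. So $S$ determines the path. Also, $v_i\in S$ iff $v_i\notin A_{i-1}(S)\cup B_i(S)$, that is, iff $S$ does not attack $v_i$. By Lemma 1, $S$ is a preferred repair.

Conversely, if $S$ is a preferred repair, all these nodes exist by Lemma 6 and form a path by Lemma 1. The three problems now reduce to reachability and path counting in an acyclic graph. ∎

**Proposition 2** (unbounded mim-width).

*Proof.* We use two results stated in Mengel (2016). Adding edges inside the colour classes of a bipartite graph reduces mim-width by at most a factor of 2 (Lemma 2 there). A $d$-degenerate graph $H$ has mim-width at least $\mathrm{tw}(H)/(3(d+1))$, where $\mathrm{tw}$ is treewidth (inequality (1) there, due to Vatshelle).

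Take non-persistent predicates $R,R'$ with window 1, no termination rules, and existence points read directly from the data. Impose the mutual exclusion constraint of Example 1 between $R$ and $R'$. Given a bipartite graph $H$ with sides $U$ and $\{1,\dots,N\}$, generate

- $R'(j,[4j,4j+1],1)$ for each $j$;
- $R(u,[0,4N+4],2)$ for each $u\in U$;
- $R(u,[4j,4j+1],1)$ for each edge $uj$.

The conflict graph is $H$ with every edge subdivided once, plus edges between original vertices. The subdivision is bipartite and 2-degenerate, with the original vertices forming one colour class. So the mim-width is at least $\mathrm{tw}(H)/18$, which is unbounded. ∎

We now prove the lower bounds. Membership in NP, coNP and #P follows from Lemma 1 in each case.

**Theorem 2** (hardness of every remaining relation).

*Proof.* Given a 3CNF formula $\varphi$ with $k$ variables, build the following circuit. Depth 1 contains the inputs, and depth 2 their negations as one-input NOR gates. Depth 3 contains, for each clause, the NOR of its literals. Depth 4 contains the output, which is the NOR of the clause gates. This circuit computes $\varphi$. Let $N$ be its number of gates, including inputs, and put $M=4N+4$.

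*The required facts.* We will generate the following facts, using distinct arguments for distinct tracks.

- Each gate of depth $s$ has a fact of level $3s-2$, on its own track.
- Each wire from a gate $g$ of depth $s$ to a gate $h$ of depth $t$ has its own track. This carries a *tail* of level $3s-1$ and a *head* of level $3t-3$.
- Each input and the output has a *partner* of the same level, on its own track.

The only conflicts will be between a gate and its partner, and along the path $g$, tail, head, $h$ of each wire.

Levels strictly increase along these paths. By Lemma 1, a tail is selected iff its gate $g$ is not, and a head is selected iff its tail is not. So the head copies $g$. A gate of depth 2 or 3 is therefore selected iff none of its predecessors is. For each input, exactly one of the input and its partner is selected, and these choices are free.

If the resulting assignment falsifies $\varphi$, the output is rejected and its partner is selected. Otherwise, exactly one of the two is selected, and both choices are available. It follows that:

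- the output is possible iff $\varphi$ is satisfiable;
- its partner is certain iff $\varphi$ is unsatisfiable;
- the number of preferred repairs is $2^k$ plus the number of models of $\varphi$.

It remains to generate these facts with a fixed $\{r\}$-TES. Since $R\,r^{-1}R'$ is the same constraint as $R'\,r\,R$, we may assume that $r$ violates one of the rules as displayed in Definition 2.

*Rules (1)–(8).* Use the following intervals, for $1\le i\le N$. The last row is needed later. In each row, the relation of $I_i$ to $J_j$ is the conclusion of the rule if $i=j$, and a premise otherwise. So if $r$ violates the rule, then $I_i\,r\,J_j$ iff $i=j$.

| rule | $I_i$ | $J_i$ | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|---|---|
| (1) | $[0,4i]$ | $[4i,M]$ | b | m | o |
| (2) | $[0,4i]$ | $[0,4i]$ | s | e | si |
| (3) | $[4i,M]$ | $[4i,M]$ | fi | e | f |
| (4) | $[4i,M]$ | $[4i,M+1]$ | o | s | d |
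| (5) | $[0,4i]$ | $[1,4i]$ | o | fi | di |
| (6) | $[4i,4i+2]$ | $[4i+1,M]$ | b | o | d |
| (7) | $[0,4i+1]$ | $[4i,4i+2]$ | b | o | di |
| (8) | $[M-4i,M+4i]$ | $[M-4i+1,M+4i+1]$ | d | o | di |
| (10) | $[4i+1,M+4i]$ | $[4i,M+4i+1]$ | o | d | oi |

In rows (1)–(8), one family is a strict chain under inclusion: the $J_i$ in row (6), and the $I_i$ in the others. Assign indices to gates so that deeper gates receive larger intervals of this chain.

Use a predicate $W$ for tails, heads and partners, and give each the chain interval of its adjacent gate. Use a predicate $G$ for gates, and give them the intervals of the other family. The only domain constraint is $G\,r\,W$ in row (6), and $W\,r\,G$ otherwise. Each tail is strictly contained in its head, so the two violate a temporal constraint. The conflicts are exactly those required.

*Rule (9).* Here d is forbidden, while o, oi and di are allowed. Number the gates $1,\dots,N$. A gate $g$ of depth $s$ receives a predicate $G_s$ and the interval
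$$K_g=[(5-s)M+4g,\ (5+s)M+4g].$$
A wire from $g$ at depth $s$ to $h$ at depth $t$ receives a predicate $W_{st}$. Its tail is $K_g$ shortened by one at both ends, and its head is $K_h$ lengthened by one at both ends. An input's partner is formed like a $W_{12}$-tail, and the output's partner like a $W_{34}$-head. For $1\le s<t\le4$, impose
$$W_{st}\,r\,G_s\qquad\text{and}\qquad G_t\,r\,W_{st}.$$

Intervals attached to different gates of equal depth are related by o or oi. An interval at a greater depth has relation di to one at a smaller depth. The first constraint therefore applies only to a tail or input partner and its gate. The second applies only to a gate and its heads or output partner. Again each tail is strictly contained in its head.

*The dataset for rules (1)–(9).* Make every predicate $R$ non-persistent. For $1\le\ell\le10$, use the rules
$$\mathsf{exists}(R(u),t,\ell)\leftarrow\mathsf{On}_{R,\ell}(u,t),\qquad \mathsf{window}(R(u),1)\leftarrow\mathsf{On}_{R,\ell}(u,t).$$
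For each required fact $R(c,[x,y],\ell)$, include $\mathsf{On}_{R,\ell}(c,t)$ for all integers $t\in[x,y]$. The dataset has polynomial size. The qualifying intervals are the maximal runs of consecutive existence points. Since every head strictly contains its tail, exactly the required facts are inferred. No termination rule is used.

*Rule (10).* Use the last row of the table, with $W$-facts on the $I_i$, gates on the $J_i$, and the constraint $W\,r\,G$. This time give deeper gates smaller indices. A wire then has a tail $[x,y]$ and a head $[x',y']$ with $x'<x<y'<y$, and these violate a temporal constraint.

Make both predicates persistent. Use the existence rules above together with
$$\mathsf{ends}(R(u),t,\ell)\leftarrow\mathsf{Off}_{R,\ell}(u,t).$$
For each required fact, record its start as an existence point and its end as a termination point, both at its level. At the tail's level, only $[x,y]$ qualifies. At the head's level, the existence points are $x',x$ and the termination points are $y',y$, so only $[x',y']$ qualifies. Exactly the required facts are inferred. ∎

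**Theorem 4** (the therapy constraint).

*Proof.* By using a separate drug for each interval, we can generate any family of intervals of positive length with levels 1 and 2. Two such facts conflict iff they are related by o or oi.

Let $\varphi$ be a 3CNF formula with clauses $1,\dots,m$ and variables $1,\dots,k$, and put $T=20(m+1)$. Create the following facts of level 1.

- For clause $j$, take $[0,8]$, $[1,14]$, $[6,18]$ and $[12,19]$, shifted by $20j$. Its three literals have the *ports* $20j+3$, $20j+10$ and $20j+16$.
- For variable $i$, take $[0,3]$ (true) and $[2,5]$ (false), shifted by $T+10i$.
- For each literal occurrence of variable $i$, take a *connector*. It runs from the port of the occurrence to $T+10i+1$ if the literal is positive, and to $T+10i+4$ otherwise.

Intervals of different clause or variable gadgets do not conflict. The two intervals of a variable conflict. Before shifting, the maximal conflict-free subsets of a clause gadget are
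$$\{[6,18]\},\qquad\{[0,8],[12,19]\},\qquad\{[1,14]\}.$$
They cover all ports except the first, second and third, respectively. Among gadget intervals, a connector conflicts exactly with the clause intervals covering its port and with the variable interval making its literal true.

A maximal conflict-free set of level-1 facts without connectors thus amounts to a truth assignment and one uncovered port per clause, such that every connector conflicts with a selected interval. This says precisely that the literal at each uncovered port is true. So such a set exists iff $\varphi$ is satisfiable.

Finally, add $q=[1,T]$ and $z=[0,2]$ at level 2. The fact $q$ conflicts exactly with the connectors and with $z$, while $z$ conflicts only with $q$. The level-1 parts of the preferred repairs are the maximal conflict-free sets of level-1 facts. By Lemma 1, $q$ is possible iff $\varphi$ is satisfiable, and $z$ is certain iff $\varphi$ is unsatisfiable. ∎
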